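# Sharp Depth Thresholds for Graph Convolution via Trapped Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing concentrates features within each class and also draws the classes together. Generalization depends on which effect wins. We determine the outcome for linear graph convolution on the contextual stochastic block model with constant mean degree $d$ and edge correlation $\theta$. We normalize by the degree plus $r^2+r-1$, so that $r=1$ is the usual convolution. If $r<1/\theta$ or $r>d\theta$, depth destroys all class information, however strong the features are. If $d\theta^2>1$, class information survives at every depth for all other $r$, however weak the features are. The usual normalization therefore always fails, while $r=\sqrt d$ works down to the Kesten–Stigum threshold. We also locate the failure of the usual normalization. For large $d$, the best test error jumps from $0$ to $1/2$ at depth $\tau_*d$, where $\tau_*$ is an explicit constant determined by small pendant trees. Concentration in $1$-Wasserstein distance detects this depth exactly, whereas the within-class variance already signals failure at half of it.

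## 1 Introduction

Choosing the depth of a graph neural network (GNN) means balancing two effects. Each layer averages out noise within a class, and each layer mixes different classes. Park et al. (2026) describe this balance through optimal transport. They relate transductive generalization to Wasserstein distances within and between classes, and bound these distances using the spectral gap of the graph. The same bound applies to both distances, so it cannot say which shrinks faster. They leave open whether a given architecture reaches a favorable geometry.

Sharper answers are known for random graphs whose degrees grow with their size (Keriven, 2022; Wu et al., 2023; Wang et al., 2024). There, oversmoothing is convergence to the top eigenvector, and removing that eigenvector prevents it. Standard citation graphs, however, have mean degree below five. A random graph of constant mean degree contains many small trees attached by a single edge. Its spectral gap tends to zero, and these analyses do not apply.

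We settle the question for linear graph convolution on the sparse two-class block model. With the degree normalization parametrized by $r\ge1$, class information survives unbounded depth exactly in the window
$$1/\theta\le r\le d\theta ,$$
apart from one critical point that we leave open. Outside the window the two class distributions merge in total variation, so neither rescaling nor a more flexible classifier helps. The usual convolution lies outside the window for every $d$ and $\theta$. Adding one constant to the degrees moves it inside whenever $d\theta^2>1$.

We then find the depth at which the usual convolution turns from helpful to harmful. It is proportional to the mean degree and does not depend on the number of nodes. Pendant trees retain their feature noise for many layers and leak it into the rest of the graph. Although they are exponentially rare in $d$, their noise eventually dominates the embedding of a typical node.

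## 2 Related work

**Depth and generalization in GNNs.** Oono and Suzuki (2020) and Park et al. (2026) prove contraction bounds governed by the spectral gap. Keriven (2022) and Wu et al. (2023) compare denoising with mixing on denser random graphs. Wang et al. (2024) show that convolution with the top eigenvector removed does not degrade with depth when the mean degree is at least of order $\log^2N$. At constant degree, Baranwal (2026) proves a Kesten–Stigum dichotomy for a different rule, which uses $\theta$ to weight each node according to its distance. We study repeated application of one convolution matrix, where backtracking walks are the source of failure.

**Spectral methods on sparse graphs.** Localized eigenvectors and dangling sets are known obstacles to spectral clustering (Krzakala et al., 2013; Zhang and Rohe, 2018). Degree regularization overcomes them when the signal is sufficiently strong (Le et al., 2015). Our parameter $r$ is that of the Bethe Hessian, for which Saade et al. (2014) proposed $r=\sqrt d$. Stephan and Zhu (2024) count its informative eigenvalues for $d\ge2$ and recover communities from its eigenvectors for large $d$. Both endpoints of our window appear in this literature. The value $d\theta$ is the informative non-backtracking eigenvalue (Krzakala et al., 2013), and Dall'Amico et al. (2019, 2020) argued for $r=1/\theta$ and a corresponding regularization. Our contribution is to prove that these two values form the exact phase boundary of deep convolution at every $d>1$.

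**Random walks on trees.** We use the biased walk of Lyons (1990), whose electrical network also underlies the reconstruction results of Evans et al. (2000). Heydenreich et al. (2026) obtain the optimal stretched-exponential bound on the return probability of simple random walk on Galton–Watson trees. Our signal and noise can both be stretched-exponentially small, so bounds of this kind do not determine their ratio.

## 3 Preliminaries

**Contextual stochastic block model.** Fix $d>1$, $\theta\in(0,1)$ and $\mu\in\mathbb R^F\setminus\{0\}$. The $N$ nodes have independent uniform labels $y_v\in\{\pm1\}$. Each pair $u,v$ is joined independently with probability $d(1+\theta y_uy_v)/N$. The rows of the feature matrix $\mathbf X$ are $\mathbf x_v=y_v\mu+\xi_v$, with independent $\xi_v\sim\mathcal N(0,\mathbf I_F)$.

**Graph convolution.** For $r\ge1$, put $m_v=\deg(v)+r^2+r-1$ and
$$\hat{\mathbf A}_r(u,v)=\frac{\mathbb 1\{u=v\text{ or }u\sim v\}}{\sqrt{m_um_v}},\qquad \phi^{(\ell)}(v)=(\hat{\mathbf A}_r^{\ell}\mathbf X)_{v\cdot}.$$
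For $r=1$, this is the matrix of Kipf and Welling (2017), and $\phi^{(\ell)}$ is the Simple Graph Convolution (SGC) encoder of Wu et al. (2019). Trained linear maps between the layers can be absorbed into the classifier.

**Wasserstein distance.** We write $\mathcal W$ for the $1$-Wasserstein distance with Euclidean cost, and $\mathrm{TV}$ for total variation distance.

## 4 Sharp thresholds for deep graph convolution

### 4.1 Setup

The local limit of the model is a Galton–Watson tree $T$ with root $o$ and Poisson$(d)$ offspring. Each child has its parent's label with probability $(1+\theta)/2$. Let $\mathcal S$ be the event that $T$ is infinite, and let $\nu_\pm^{(\ell)}$ be the law of $\phi^{(\ell)}(o)$ given $\mathcal S$ and $y_o=\pm1$. Writing $\bar\phi$ for the mean of $\nu_+^{(\ell)}$, define
$$\mathcal W_C=\mathcal W(\nu_+^{(\ell)},\delta_{\bar\phi}),\qquad \mathcal W_S=\mathcal W(\nu_+^{(\ell)},\nu_-^{(\ell)}),\qquad R_\ell=\tfrac12\big(1-\mathrm{TV}(\nu_+^{(\ell)},\nu_-^{(\ell)})\big).$$
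These are the within-class spread, the between-class separation and the smallest error of any classifier on the embeddings. We have $\mathcal W_S\le2\mathcal W_C+2\|\bar\phi\|$, and Markov's inequality gives $R_\ell\le\mathcal W_C/\|\bar\phi\|$. Thus $\mathcal W_C/\mathcal W_S\to0$ implies $R_\ell\to0$.

These quantities describe transductive learning on large graphs. For fixed $\ell$ and $j$, the labels and embeddings of $j$ uniform nodes of the largest component converge in total variation to $j$ independent samples from the tree, conditioned on $\mathcal S$ (Bollobás et al., 2007). Let a random constant fraction of that component be the test set. Apply the VC inequality to the $j$ nodes, once as a sample from the test set and once as a sample from the limit. This shows that test errors converge uniformly over any fixed class of finite VC dimension. Every classifier trained in such a class therefore has test error at least $R_\ell-o_{\mathbb P}(1)$.

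### 4.2 Main theorem

**Theorem 1 (Phase diagram).** *Let $d>1$, $\theta\in(0,1)$, $r\ge1$ and $\mu\ne0$.*

*(i) If $r<1/\theta$ or $r>d\theta$, then $R_\ell\to1/2$ as $\ell\to\infty$.*

*(ii) If $d\theta^2>1$ and $1/\theta\le r\le d\theta$, there is $c=c(d,\theta,r)>0$, independent of $\mu$, such that*
$$\liminf_{\ell\to\infty}\frac{\mathcal W_S}{\mathcal W_C}\ge c,\qquad \limsup_{\ell\to\infty}R_\ell\le\frac12-c .$$
*The error bound is attained by affine classifiers.*

The proof is in Appendices A.2 and A.3. The only case not covered is $r=1/\theta=\sqrt d$.

Part (i) applies to SGC at every degree and every signal strength. Part (ii) applies to $r=\sqrt d$ whenever $d\theta^2>1$, because $\sqrt d$ is the geometric mean of the endpoints. So replacing $\deg(v)+1$ by $\deg(v)+d+\sqrt d-1$ preserves class information without knowledge of $\theta$.

To explain the window, note that $r\hat{\mathbf A}_r$ is conjugate to a random walk $\omega_t$ on $T$ that prefers the parent to each child by a factor $r^2$. Up to degree factors, the class signal is the expectation of $(r\theta)^{|\omega_\ell|}$, where $|\cdot|$ denotes depth. For $r^2<d$ the walk escapes, and the signal changes by a factor $r\theta$ per level. For $r^2>d$ it reaches level $n$ with probability about $(d/r^2)^n$, and the factor becomes $d\theta/r$. Feature noise, meanwhile, decays subexponentially, because pendant trees trap the walk.

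The difficulty in part (i) is that traps also retain class signal. We show that each path loses almost all the benefit of trapping except that of its strongest trap. We then show that the noise at a typical root is as large as the mean strength of a trap, up to a polynomial factor.

### 4.3 The critical depth

A *pendant tree* is a finite tree joined to the rest of the graph by one edge. Let $\lambda_k$ be the largest spectral norm of the restriction of $\hat{\mathbf A}_r$ to a pendant tree with $k$ nodes. Appendix A.1 shows that $\sup_k\lambda_k=1/r$. For $r<1/\theta$ we can therefore define
$$\tau_*=\min_{k:\ \lambda_k>\theta}\ \frac{k}{\log(\lambda_k/\theta)} .$$

**Theorem 2 (Critical depth).** *Fix $\theta$, $\mu$ and $1\le r<1/\theta$. Let $d\to\infty$ with $\ell\ge1$ and $\ell/d\to\tau\in[0,\infty)$.*

*(i) If $\tau<\tau_*$, then $\mathcal W_S\asymp\theta^\ell$, $\mathcal W_C/\mathcal W_S\to0$ and $R_\ell\to0$.*

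*(ii) If $\tau>\tau_*$, then $R_\ell\to1/2$.*

*(iii) If $\tau_*/2<\tau<\tau_*$, the total variance of $\nu_+^{(\ell)}$ is at least $e^{cd}\,\mathcal W_S^2$ for some $c>0$ and all large $d$.*

The proof is in Appendix A.4. For SGC we have $\lambda_1=1/2$, $\lambda_2=5/6$ and $\lambda_k\le1$. At $\theta=1/2$, the critical depth is thus asymptotic to $2d/\log(5/3)\approx3.92\,d$.

**Consequences for oversmoothing.** The error at depth zero lies strictly between $0$ and $1/2$, so Theorem 2 proves that the test error is non-monotonic in depth. It also shows why the choice of distance matters. A pendant tree with $k$ nodes has density about $e^{-dk}$ and retains noise of size $\lambda_k^\ell$. Classification fails when the *first* moment $e^{-dk}\lambda_k^\ell$ overtakes the signal $\theta^\ell$. The $1$-Wasserstein distance used by Park et al. (2026) makes exactly this comparison. The variance compares $e^{-dk}\lambda_k^{2\ell}$ with $\theta^{2\ell}$, and so reports failure while almost every node is still classified correctly.

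## 5 Conclusion

On sparse block models, deep linear convolution fails through noise stored in rare local traps. We determined which degree normalizations suffer from this, and found the critical depth of the usual one.

**Limitations.** The results concern linear encoders, two homophilic classes and Gaussian feature noise. The graph size tends to infinity before the depth does, so Theorem 1(ii) does not exclude eventual collapse on a fixed finite graph. Theorem 2 is asymptotic in $d$.

## References

- M. Aizenman and C. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.
- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- K. Athreya. Large deviation rates for branching processes I. *Ann. Appl. Probab.*, 1994.
- A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
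- B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms*, 2007.
- L. Dall'Amico, R. Couillet and N. Tremblay. Revisiting the Bethe-Hessian. *NeurIPS*, 2019.
- L. Dall'Amico, R. Couillet and N. Tremblay. Optimal Laplacian regularization for sparse spectral community detection. *ICASSP*, 2020.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- M. Heydenreich, P. Müller and S. Terveer. Return probability on Bienaymé–Galton–Watson trees and spectral asymptotics of sparse Erdős–Rényi random graphs. arXiv:2603.00344, 2026.
- N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. *NeurIPS*, 2022.
- H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
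- T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- F. Krzakala et al. Spectral redemption in clustering sparse networks. *PNAS*, 2013.
- C. Le, E. Levina and R. Vershynin. Sparse random graphs: regularization and concentration of the Laplacian. arXiv:1502.03049, 2015.
- R. Lyons. Random walks and percolation on trees. *Ann. Probab.*, 1990.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
- A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. arXiv:2411.02835, 2024.
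- R. Wang, A. Baranwal and K. Fountoulakis. Analysis of corrected graph convolutions. *NeurIPS*, 2024.
- F. Wu et al. Simplifying graph convolutional networks. *ICML*, 2019.
- X. Wu, Z. Chen, W. Wang and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.
- Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. *NeurIPS*, 2018.

## A Proofs

### A.1 Notation and basic estimates

A vertex $v$ has depth $|v|$, parent $\bar v$, $k_v$ children and descendant subtree $T_v$. We write $v\le u$ for $u\in T_v$, and $Z_n$ for the size of generation $n$. Positive constants $c,C$ may change from line to line, and $C(T)$ is almost surely finite on $\mathcal S$. "With high probability" (whp) means with probability tending to one given $\mathcal S$.

We use the following standard facts (see Lyons and Peres, 2016).

- **(F1)** The expectation of a sum over generation $n$ equals $d^n$ times the expectation for a path of length $n$ with an independent copy of $T$ rooted at each of its vertices.
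- **(F2)** $Z_n/d^n$ converges almost surely and in $L^2$ to a limit $W$ that is positive on $\mathcal S$. Its supremum has an exponential tail (Athreya, 1994, with Doob's inequality). Also $d\,\mathbb P(\mathcal S^c)<1$ and $\mathbb E[|T|;\mathcal S^c]<\infty$.
- **(F3)** The walk giving weight $r^2$ to the parent and $1$ to each child is almost surely transient on $\mathcal S$ if $r^2<d$, and recurrent if $r^2>d$ (Lyons, 1990).
- **(F4)** If $d\theta^2>1$, then $(d\theta)^{-n}\sum_{|u|=n}y_u$ converges almost surely and in $L^2$ (Kesten and Stigum, 1966).

**The biased walk.** Put $M=r\hat{\mathbf A}_r$, $\chi(v)=\sqrt{m_v}\,r^{-|v|}$ and $Q(u,v)=M(u,v)\chi(v)/\chi(u)$. From $v$, the kernel $Q$ moves to each child with probability $1/m_v$, stays with probability $r/m_v$, and moves to the parent with probability $r^2/m_v$. These sum to one for $v\ne o$. At $o$, the walk is killed with the remaining probability $(r^2-1)/m_o$. Hence $M\chi\le\chi$, and Schur's test gives $\|M\|\le1$ on $\ell^2(T)$.

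Let $M_v$ be the restriction of $M$ to $T_v$, and set
$$a_v(t)=\|M_v^t\delta_v\|,\qquad G_v=\sum_{t\ge0}M_v^t,\qquad b_t=\sum_uM^t(o,u)\theta^{|u|}.$$
For $v\ne o$, the pair $(T_v,M_v)$ is distributed as $(T,M)$ with $m_o$ raised by one. Expressions such as $\mathbb Ea_v(t)$ refer to this law. On $\mathcal S$ we have $G_o(o,o)<\infty$, by killing if $r>1$ and by (F3) if $r=1$. In particular $a_o(t)^2=M^{2t}(o,o)\to0$.

Jensen's inequality for the spectral measure, together with positivity and $\|M\|\le1$, gives
$$a_v(t)\le a_v(\ell)^{t/\ell}\quad(t\le\ell),\qquad a_o(\ell)\ge M^t(o,u)\|M^\ell\delta_u\|\ge M^t(o,u)\,a_u(\ell)\quad(t\ge0).\tag{1}$$
Since $M^\ell(o,u)\le a_o(\ell-t)\|M^t\delta_u\|$, it follows that
$$\frac{M^\ell(o,u)}{a_o(\ell)}\le\frac{a_o(\ell)^{-t/\ell}\,a_o(t)}{M^{|u|}(o,u)}\qquad(t\le\ell).\tag{2}$$

If $T_v$ is a star with $k>r^2$ leaves, the walk leaves it with probability at most $r^2/k$ per step. By Cauchy–Schwarz,
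$$a_v(t)\ge(k+1)^{-1/2}(1-r^2/k)^t.\tag{3}$$
This proves $\sup_k\lambda_k=1/r$. Every such star occurs almost surely on $\mathcal S$, so (1) also gives $a_o(\ell)^{1/\ell}\to1$.

For $v\ne o$, let $\beta_v$ be the probability that the walk from $v$ never hits $\bar v$. For any $v$, let $\kappa_v$ be the sum of $\beta_i$ over its children. First-step analysis gives $\beta_v=\kappa_v/(r^2+\kappa_v)$ and $G_v(v,v)=m_v/(r^2+\kappa_v)$ for $v\ne o$. The probability of hitting $o$ from $u$ is $h(u)=\prod_{o<x\le u}(1-\beta_x)$. Decomposing at last exits gives, for $v\le u$,
$$G_v(v,u)=G_v(v,v)\sqrt{\frac{m_u}{m_v}}\prod_{v<x\le u}\zeta_x,\qquad \zeta_x=\frac{1-\beta_x}{r}\in\Big[\frac1{m_x},1\Big].\tag{4}$$

**Lemma 1.** $\mathrm{TV}(\nu_+^{(\ell)},\nu_-^{(\ell)})\le\mathbb E\big[\min\{1,\|\mu\|\,b_\ell/a_o(\ell)\}\mid\mathcal S\big]$.

*Proof.* Generate the labels by keeping each edge with probability $\theta$ and giving the clusters independent uniform signs. Couple $y_o=1$ and $y_o=-1$ by flipping only the root cluster. Given the tree and labels, $r^\ell\phi^{(\ell)}(o)$ is Gaussian with covariance $a_o(\ell)^2\mathbf I_F$. The distance $\Delta$ between the two means has expectation $2\|\mu\|b_\ell$ given $T$. The two Gaussians are within $\Delta/(2a_o(\ell))$ in total variation. ∎

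### A.2 Proof of Theorem 1(i)

By Lemma 1, it suffices to show that $b_\ell/a_o(\ell)\to0$ in probability on $\mathcal S$.

Letting $\ell\to\infty$ and then $t\to\infty$ in (2) shows that the unit vectors $M^\ell\delta_o/a_o(\ell)$ tend weakly to zero. If $d\theta^2<1$, then $(\theta^{|u|})_u\in\ell^2(T)$ almost surely, and we are done. Otherwise one of two cases holds:

- **(A)** $r\theta<1$ and $r^2<d$. Put $p=1$, and choose $\eta\in(\theta,1)$ with $r\eta<1$.
- **(B)** $r>d\theta$ and $r^2>d$. Put $p=\min\{1,\log d/\log r\}$, and choose $\eta\in(\theta,1)$ with $d\eta<r$. Here $\beta_v=0$ for all $v$, and $d(\eta/r)^p<1$.

Set $\bar a=(\mathbb Ea_v(\ell)^p)^{1/p}$. A star with $k$ leaves has probability at least $e^{-Ck\log k}$. Taking $k=\lceil\sqrt\ell\rceil$ in (3) gives, for large $\ell$,
$$\bar a\ge e^{-\ell^{2/3}}.\tag{5}$$

**Lemma 2 (Trapping times).** *(a) Outside an event of probability $Ce^{-n}$, the walk started at any depth at most $n$ and stopped at $o$ spends expected time at most $Cn^5$ at depths at most $n$.*

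*(b) $\mathbb Ea_v(t)^2\le Ce^{-t^c}$. Almost surely on $\mathcal S$, $a_o(t)\le e^{-t^c}$ for all large $t$.*

*Proof.* In case (B), the expected time to go from $x$ to $\bar x$ is $r^{-2}\sum_{u\ge x}m_ur^{-2(|u|-|x|)}$. This has an exponential tail by (F2), so a union bound gives (a).

In case (A), discard from each $\kappa_x$ the term of the next vertex on the path. By (F1),
$$\mathbb E\sum_{|u|=n}h(u)^j\le\big(d\,\mathbb E(1+\kappa_o/r^2)^{-j}\big)^n.$$
As $j\to\infty$, the base tends to $d\,\mathbb P(\mathcal S^c)<1$ by (F3). Hence
$$\mathbb E\max_{|u|=n}h(u)\le e^{-cn}.\tag{6}$$

Call $v\ne o$ *slow* if $\beta_v<\epsilon$, and *fast* otherwise. For small $\epsilon$, (6) rules out infinite clusters of slow vertices. A slow vertex has $\kappa_v<2r^2\epsilon$. So every child of a slow cluster that lies outside the cluster has $0<\beta\le2r^2\epsilon$. The probability $\delta$ of this event tends to zero with $\epsilon$.

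By Cayley's formula, $T$ has on average $k^{k-2}d^{k-1}/(k-1)!\le(ed)^k$ subtrees with $k$ vertices containing the root. By the Poisson property, the other children of such a subtree are Poisson$(dk)$ in number and carry independent copies of $T$. The slow cluster descending from a given vertex therefore has size $k$ with probability at most $(de^{1-d+d\delta})^k$. For small $\epsilon$ this decays exponentially.

Outside an event of probability $Ce^{-n}$, all slow clusters meeting depths at most $n$ thus have size at most $C_1n$, and $m_v\le Cn$ up to depth $(C_1+2)n$. From a fast vertex $v$, the walk leaves its level forever with probability at least $\kappa_v/m_v\ge\epsilon/m_v$. So it makes at most $Cn^2$ expected visits to fast vertices up to that depth. A stay in a slow cluster $S$ has expected length at most $|S|\sum_{u\in S}m_u\le Cn^3$. To see this, replace downward exits from $S$ by holding steps and use the hitting-time formula above. This proves (a).

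For (b), a returning walk either stays within $n$ levels or descends $n$ levels and comes back. By (a) and the Markov property, staying for time $t$ has probability at most $2e^{-ct/n^5}$ outside the exceptional event. The second possibility has mean probability at most $Ce^{-cn}$. In case (A) this follows from (6). In case (B), gambler's ruin bounds the probability of reaching any given vertex $n$ levels down by $Cr^{-2n}$. Now take $n=\lceil t^{1/6}\rceil$. For the root, $G_o(o,o)<\infty$ changes the bound in (a) only by a factor $C(T)$, and Borel–Cantelli applies. ∎

**Lemma 3 (Typical noise).** *Whp, $a_o(\ell)\ge\ell^{-C}\bar a$.*

*Proof.* By (5) and a dyadic decomposition, there is $x\in(0,1]$ such that $\pi=\mathbb P(a_v(\ell)>x)$ satisfies $x^p\pi\ge c\bar a^p/\ell$. Put $J=\lceil\ell/\pi\rceil\le e^\ell$. We will explore part of $T$ and find, whp, at least $J/\sqrt\ell$ vertices $u$ with disjoint unexplored subtrees and
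$$G_o(o,u)\ge\ell^{-2}J^{-1/p}.\tag{7}$$

In case (B), take generation $\lceil\log J/\log d\rceil$ and use (F2) and (4).

In case (A), start with the boundary $\{o\}$. Let $H(u)$ be the probability that the walk from $o$ first meets the current boundary at $u$. It depends only on the explored part. Replace a boundary vertex of largest $H$ by its children, and repeat $J$ times in total.

The revealed offspring numbers are independent Poisson variables. Choose $k_0$ with $\mathbb E[k_o;k_o\le k_0]>1$. By the law of large numbers, whp the boundary never exceeds $2dJ$ vertices, and it ends with at least $cJ$ vertices whose parents have at most $k_0$ children. These are the vertices we keep.

The sum of $H$ is always at least the probability $\beta_*$ that the walk is never killed, which is positive on $\mathcal S$ by (F3). So a vertex has $H\ge\beta_*/(2dJ)$ when it is replaced, and each kept child has $H\ge c\beta_*/J$. Later replacements cannot decrease the value of $H$ at that child. Finally $G_o(o,u)\ge H(u)/\sqrt{m_u}$, and whp $m_u\le\ell^2$ on the whole boundary. This gives (7).

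The unexplored subtrees are independent, so whp one of these vertices has $a_u(\ell)>x$. By Lemma 2(b) and $M^t(o,u)\le a_o(t)$, times $t>\ell^C$ contribute less than half of $G_o(o,u)$. Hence some $t$ has $M^t(o,u)\ge\ell^{-C}J^{-1/p}$. By (1), $a_o(\ell)\ge\ell^{-C}J^{-1/p}x\ge\ell^{-C}\bar a$. ∎

**Lemma 4 (One trap per path).** *There is a deterministic sequence $\epsilon_\ell\to0$ such that, whp, every $u$ with $|u|\le\ell$ satisfies*
$$M^\ell(o,u)\le\ell^Ce^{\epsilon_\ell|u|}\,G_o(o,u)\,\max\Big\{\bar a,\ \max_{v\le u}a_v(\ell)\Big\}.$$

*Proof.* Whp, $m_v\le\ell^2$ for all $|v|\le\ell$. Fix $u$, put $n=|u|$, and write the maximum in the statement as $\lambda^\ell$. By (5) and (1), we have $e^{-\ell^{-1/3}}\le\lambda\le1$, and $a_v(t)\le\lambda^t$ for $v\le u$ and $t\le\ell$.

Partition the path from $o$ to $u$ into consecutive blocks $[v,w]$. Cut each walk at its last exit from the final vertex of each block but the last. The same decomposition factorizes $G_o(o,u)$, so
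$$M^\ell(o,u)\le\lambda^{\ell-n}G_o(o,u)\prod_{[v,w]}\Theta(v,w),\qquad\Theta(v,w)=\frac{\sum_{t\le\ell}\lambda^{-t}M_v^t(v,w)}{G_v(v,w)}.\tag{8}$$

Put $t_0=\lfloor\ell^{1/4}\rfloor$, and call $v$ *sticky* if $a_v(t_0)>\ell^{-3}$. By Lemma 2(b), whp the root is not sticky. We choose the blocks from the root downward.

If the next vertex $v$ is not sticky, it forms a block alone. For $t_0\le t\le\ell$ we have $M_v^t(v,v)\le a_v(t_0)a_v(t-t_0)\le\ell^{-3}\lambda^{t-t_0}$. Hence
$$\Theta(v,v)\le\lambda^{-t_0}(1+\ell^{-2})\le\exp(C\ell^{-1/12}).$$

If $v$ is sticky, end its block at the first $w$ with $\prod_{v<x\le w}\zeta_x\le\ell^{-7}$, and call the block *complete*. If there is no such $w$, end it at $w=u$. In either case (4) gives $G_v(v,w)\ge\ell^{-10}$. Since $M_v^t(v,w)\le a_v(t)\le\lambda^t$, we get $\Theta(v,w)\le\ell^{12}$.

It remains to count the complete blocks. For such a block, (4) gives $G_v(v,w)\le\ell^{-4}$. Closed walks at $v$ in $T_v$ that visit $w$ thus have total weight at most $\ell^{-8}$. Since $M_v^{2t_0}(v,v)>\ell^{-6}$, the closed walks of length $2t_0$ inside $T_v\setminus T_w$ have weight above $\ell^{-6}/2$.

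This last event depends only on $T_v\setminus T_w$. Under the law in (F1), these events are independent for disjoint intervals of the path. For an interval of length $s$, the probability is at most
$$\mathbb E\big[d^{-s}Z_s(T_v);\ a_v(t_0)^2>\ell^{-6}/2\big]\le e^{-\ell^{c_1}}$$
for some $c_1>0$, by Cauchy–Schwarz and Lemma 2(b).

There are at most $4^{n+1}$ families of disjoint intervals. So the probability that some path of length $n\ge1$ has at least $n\ell^{-c_1/2}$ complete blocks is at most $(4d)^{n+1}\exp(-n\ell^{c_1/2})$. The sum over $n$ tends to zero. At most one sticky block is incomplete, and (8) proves the lemma. ∎

**Completing the proof.** Split $b_\ell$ at depth $n_0=\lceil\log^2\ell\rceil$. Whp, $m_v\le\ell^2$ for all $|v|\le\ell$, and $a_o(\ell)^{-t_0/\ell}\le2$ by Lemma 3 and (5). Then (2) with $t=t_0$ and Lemma 2(b) give
$$\sum_{|u|\le n_0}M^\ell(o,u)\le\ell^{Cn_0}e^{-\ell^c}a_o(\ell)=o(a_o(\ell)).$$

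For the remaining depths, note that whp
$$\sum_{u\ge v,\ |u|\le\ell}\eta^{|u|-|v|}G_v(v,u)\le\ell^C\qquad\text{for all }|v|\le\ell.$$
In case (A) this follows from $r\eta<1$ and Lemma 2(a). In case (B) it follows from (4), (F2) and $d\eta<r$. For $o<v\le u$, (4) also gives $G_o(o,u)\le C(T)r^{-|v|}h(\bar v)G_v(v,u)$. Bound the maximum in Lemma 4 by a sum and use $\theta<\eta$. Whp,
$$\sum_{|u|>n_0}M^\ell(o,u)\theta^{|u|}\le\ell^Ce^{-cn_0}\big(\bar a+a_o(\ell)+Y\big),\qquad Y=\sum_{v\ne o}(\eta/r)^{|v|}h(\bar v)a_v(\ell).\tag{9}$$

We claim that $\mathbb EY^p\le C\bar a^p$. In case (B), subadditivity gives $\mathbb EY^p\le\bar a^p\sum_n(d(\eta/r)^p)^n$.

In case (A), we must separate $h(\bar v)$ from $T_v$. Let $|v|=n\ge2$. Let $\alpha/m_{\bar v}$ be the probability that an excursion from $\bar v$ reaches $o$. Let $\alpha'/m_{\bar v}$ be the probability that it avoids $o$ and $T_v$ and never returns. Neither depends on $T_v$, and
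$$h(\bar v)=\frac{\alpha}{\alpha+\alpha'+\beta_v}.$$
Gambler's ruin along the path gives $\alpha+\alpha'\ge1/(n-1)$. So $h^*_v=\alpha/(\alpha+\alpha')$ is independent of $T_v$ and satisfies $h(\bar v)\le h_v^*\le nh(\bar v)$. For $n=1$, take $h_v^*=1$.

The identity $(1-\beta_x)\kappa_x=r^2\beta_x$ gives $\sum_{|v|=n}h(\bar v)\beta_v=r^{2(n-1)}\kappa_o$. Therefore
$$\mathbb E\sum_{|v|=n}h(\bar v)a_v(\ell)\le\frac{\bar a}{\mathbb E\beta_v}\,\mathbb E\sum_{|v|=n}h_v^*\beta_v\le nd\,r^{2(n-1)}\bar a .$$
The claim follows because $r\eta<1$.

Thus $Y\le\ell\bar a$ whp. By Lemma 3, the right side of (9) is at most $\ell^Ce^{-c\log^2\ell}a_o(\ell)=o(a_o(\ell))$. ∎

### A.3 Proof of Theorem 1(ii)

Here $r>1$. Let $\mathcal H$ be the space of square-integrable functions of the rooted labeled tree, not conditioned on $\mathcal S$. The matrix $M$ acts on $\mathcal H$ by moving the root. This action is self-adjoint because the labeled tree is unimodular (Aldous and Lyons, 2007), and it is bounded by Schur's test with $\sqrt m$. Let $\sigma$ be the spectral measure of the root label $y$, and let $z_*=\max|\operatorname{supp}\sigma|$. Then
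$$s_t:=\int x^t\,d\sigma(x)=\mathbb Eb_t,\qquad\|M^ty\|_{\mathcal H}^2=s_{2t}\le z_*^{2t}.$$
We show that $z_*\ge1$ and $\sigma(\{\pm z_*\})>0$.

**Step 1: $\|M^ty\|_{\mathcal H}$ does not tend to zero.** Write $\mathbf E$ for expectation over the $Q$-walk $\omega_t$ from $o$, with killed trajectories contributing zero. Then
$$\langle M^ty,\sqrt m\,y\rangle_{\mathcal H}=\mathbb E\big[\sqrt{m_o}\ \mathbf E(r\theta)^{|\omega_t|}\big].\tag{10}$$

If $r<\sqrt d$, the walk is never killed with positive probability. Since $r\theta\ge1$, (10) is bounded below by a positive constant.

If $\sqrt d\le r<d\theta$, consider the probability that the walk from $v\ne o$ descends $n$ levels before leaving $T_v$. It is the reciprocal of the resistance from $\bar v$ to that level, where the edge above a vertex at relative depth $j$ has resistance $r^{2j}$. Send flow $d^{-j}W(T_x)$ through the edge above each such vertex $x$. This flow has strength $W(T_v)$ and expected energy at most $Cn(r^2/d)^n$. By Thomson's principle and Cauchy–Schwarz, the mean descent probability is at least $c(d/r^2)^n/n$.

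Let $D_n$ be the duration of the descent, set to infinity if it fails. Put $f_n(z)=(r\theta)^n\,\mathbb Ez^{-D_n}$ for $z>1$, averaging over both tree and walk. Then $f_n(1+)\ge c(d\theta/r)^n/n$, so $f_n(z)>1$ for some $n$ and some $z>1$. Each descent ends at the root of an unexplored subtree. Concatenating descents gives
$$\sum_tz^{-t}\,\mathbb E\,\mathbf E(r\theta)^{|\omega_t|}\ge c\sum_jf_n(z)^j=\infty,$$
so (10) is unbounded.

If $r=d\theta$, let $\Psi$ be the limit of $\Psi_n(v)=r^{-n}\sum_{\operatorname{dist}(u,v)=n}y_u$ given by (F4). For $n\ge2$,
$$\sum_{v\sim o}\Psi_n(v)=r\Psi_{n+1}(o)+\frac{\deg(o)-1}{r}\Psi_{n-1}(o).$$
In the limit this says $M(\sqrt m\,\Psi)=\sqrt m\,\Psi$. Splitting $\Psi(o)$ over the children of $o$ shows that $\sqrt m\,\Psi\in\mathcal H$. Finally, $\langle y,\sqrt m\,\Psi\rangle_{\mathcal H}=\mathbb E[\sqrt{m_o}\,W]>0$.

This proves Step 1. It follows that $z_*\ge1$, and that $\sigma(\{\pm1\})>0$ if $z_*=1$.

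**Step 2: if $z_*>1$, then $\sigma(\{z_*\})>0$.** We use a differential inequality in the manner of Aizenman and Newman (1984). Let $z\in[(1+z_*)/2,z_*+1]$. The constants below are uniform in $z$. On the tree, put $K=(z-M)^{-1}$ and $K_v=(z-M_v)^{-1}$. These have nonnegative entries and norm at most $1/(z-1)$. Define
$$g_n(z)=\theta^n\,\mathbb E\sum_{|u|=n}K(o,u),\qquad g(z)=\sum_ng_n(z)=\sum_ts_tz^{-t-1}.$$

For $x\ne o$, decomposing at the first visit to $x$ gives $K(o,x)=\Pi_x\,m_x^{-1/2}K(x,x)$, where $\Pi_x$ does not depend on $T_x$. Also $c\le K(x,x)\le C$. So for $\Phi\ge0$ and $j\in\{1,2\}$,
$$\mathbb E\sum_{|x|=n}K(o,x)^j\,\Phi(T_x)\le C\,\mathbb E\Phi(T)\ \mathbb E\sum_{|x|=n}K(o,x)^j.\tag{11}$$
For $n=0$ this holds directly.

If $i$ is a child of $x$ and $u\ge i$, then $K(o,u)=K(o,x)M(x,i)K_i(i,u)\le K(o,x)K_i(i,u)$. Raising the root weight only decreases the entries of the resolvent. Hence (11) gives
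$$g_{n+n'+1}(z)\le Cg_n(z)g_{n'}(z).$$
Suppose $g(z_*)<\infty$. Then $Cg_n(z_*)<1$ for some $n$. By continuity of $g_n$, the same holds at some $z<z_*$, and then $g(z)<\infty$. This contradicts $s_{2t}^{1/2t}\to z_*$. So $g(z)\uparrow\infty$ as $z\downarrow z_*$.

For $z>z_*$,
$$-g'(z)=\|(z-M)^{-1}y\|_{\mathcal H}^2=\mathbb E\sum_{u,u'}K(o,u)K(o,u')\,\theta^{\operatorname{dist}(u,u')}.$$
Put $U_i=\sum_{u\ge i}K_i(i,u)\theta^{|u|-|i|}$, so that $\mathbb EU_i\le g(z)$. The pairs whose last common ancestor is $x$ contribute at most $K(o,x)^2\Phi(T_x)$, where
$$\Phi(T_x)=1+2\sum_iU_i+\sum_{i\ne i'}U_iU_{i'}$$
and the sums run over children of $x$. We have $\mathbb E\Phi\le(1+dg)^2$, $\sum_xK(o,x)^2\le C$ and $g\ge1/z$. So (11) gives $-g'\le Cg^2$. Integrating from $z_*$ yields $g(z)\ge c/(z-z_*)$. Therefore
$$\sigma(\{z_*\})=\lim_{z\downarrow z_*}(z-z_*)g(z)>0.$$

**Step 3: classification.** We now have $s_t\ge cz_*^t$ for even $t$. The self-loop gives $b_{t+1}\ge b_t/m_o$. Also $\mathbb Eb_t^2\le s_{2t}$, since $b_t=\mathbb E[y_o(M^ty)(o)\mid T]$. By Cauchy–Schwarz,
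$$s_t^2\le\mathbb E[b_t/m_o]\ \mathbb E[m_ob_t]\le Cs_{t+1}z_*^t .$$
Hence $s_t\ge cz_*^t$ for all $t$.

Write $r^\ell\phi^{(\ell)}(o)=(M^\ell y)(o)\,\mu+(M^\ell\xi)(o)$. Since $r>1$, we have $a_o(\ell)\to0$ on every tree, so the noise term tends to zero in $L^2$. On $\mathcal S^c$, the bound $|(M^\ell y)(o)|\le a_o(\ell)|T|^{1/2}$ shows that the first term does too.

Rescale the embeddings by $(r/z_*)^\ell/\|\mu\|$. For large $\ell$, the two class laws then have second moments at most $C$, and their means differ by at least $c$ along $\mu$. Both constants are independent of $\mu$. This gives $\mathcal W_S/\mathcal W_C\ge c$.

Let $\Delta$ be the largest difference between the distribution functions of the two projections on $\mu/\|\mu\|$. Integrating that difference and using Chebyshev's inequality gives $c\le2L\Delta+C/L$ for every $L>0$. So $\Delta$ is bounded below, and a threshold classifier has error at most $1/2-c$. ∎

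### A.4 Proof of Theorem 2

Constants may now depend on $\theta,r,\tau,\mu,F$, but not on $d$. In this section $\omega_t$ is the walk from $o$ with substochastic kernel $P(u,v)=\mathbb 1\{u=v\text{ or }u\sim v\}/m_u$. Its probability and expectation are $\mathbf P$ and $\mathbf E$, so that
$$\phi^{(\ell)}(o)=\sqrt{m_o}\ \mathbf E\big[\mathbf x_{\omega_\ell}/\sqrt{m_{\omega_\ell}}\big].$$
Note that $\mathbb P(\mathcal S)\to1$.

Call $v$ *low* if $k_v<d/10$, and *normal* otherwise. A vertex is low with probability at most $e^{-d/2}$. Each newly visited vertex has an independent offspring number. We can therefore fix a constant $k_*$ such that
$$\mathbb E\,\mathbf P(\text{more than }k_*\text{ low vertices are visited by time }\ell)\le\theta^{2\ell}e^{-d}.\tag{12}$$
For a normal vertex $v$, any vertex $w$ and $0<s<1$,
$$\sum_{v'}P(v,v')\,s^{\operatorname{dist}(v',w)}\le\Big(s+\frac C{sd}\Big)s^{\operatorname{dist}(v,w)}.\tag{13}$$
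Let $t_1$ be the first time the walk is at a low vertex, and put
$$\gamma(t)=\max_{k\ge1}e^{-dk}\big(\max\{\lambda_k,\theta\}/\theta\big)^t.$$
Then $\gamma(\ell)\le e^{-cd}$ if $\tau<\tau_*$, and $\gamma(\ell)\ge e^{cd}$ if $\tau>\tau_*$.

**Lemma 5.** *For $0\le n\le\ell$ and large $d$,*
$$\mathbb E\Big[\mathbf E\big[\theta^{|\omega_\ell|};\,n\le t_1\le\ell\big];\ \mathcal S\Big]\le\theta^\ell\big(e^{Cd^{3/4}}\gamma(\ell-n)+e^{-d/3}\big).$$

*Proof.* First fix a tree and a set $S$ of at most $k_*$ low vertices. Let $\lambda(S)$ be the norm of $\hat{\mathbf A}_r$ restricted to $S$, and put $\varrho=\max\{\theta,\lambda(S)\}$. Give a step $u\to v$ the weight $P(u,v)\theta^{|v|-|u|}$. Consider trajectories of length $t\le\ell$ from a given vertex that use only normal vertices and $S$.

By (13), a stay of $j$ steps among normal vertices has total weight at most $(\theta+C/d)^j$. A stay of $j$ steps in $S$ has total weight at most $C\sqrt d\,\lambda(S)^j$. Indeed, on each component of $S$ the weights are conjugate to $\hat{\mathbf A}_r$ by a diagonal matrix of condition number at most $C\sqrt d$. Entering $S$ has weight at most $C/d$, and leaving it has weight at most $1/\theta$. Summing over the times of $i$ switches bounds the total weight by
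$$Cd\,\varrho^t\sum_i\binom ti(Cd^{-1/4})^i\le e^{Cd^{3/4}}\varrho^t.\tag{14}$$

By (12), we may restrict to walks whose set $S$ of visited low vertices has size at most $k_*$. Specify the discovery times of these vertices, their offspring numbers and their adjacencies. There are at most $d^C$ choices, and each determines $\varrho$. Apply (13) before $t_1$, and (14) between successive discoveries and after the last one. At each discovery, the offspring number is independent of the past. Each choice therefore contributes at most
$$e^{Cd^{3/4}}\,\theta^n\varrho^{\ell-n}\prod_{v\in S}\frac{e^{-d}d^{k_v}}{k_v!}.$$

Let $S'=\{v\in S:k_v\le d^{2/3}\}$. Matrix entries involving $S\setminus S'$ are at most $d^{-1/3}$, so $\lambda(S)\le\lambda(S')+Cd^{-1/3}$. If $S'$ is empty, then $\varrho=\theta$ and the product is at most $e^{-d/2}$.

Otherwise the product is at most $\exp(-d|S'|+Cd^{2/3}\log d)$. On $\mathcal S$, every component of $S'$ has an edge leaving it, so its matrix is entrywise at most that of a pendant tree of the same shape. Thus $\lambda(S')\le\lambda_k$ for some $k\le|S'|$. The contribution is then at most $e^{Cd^{3/4}}\theta^\ell\gamma(\ell-n)$. Summing over the choices proves the lemma. ∎

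**Proof of (i).** For nonnegative weights $w(u)$ depending on $T$,
$$\mathbb E\Big[\Big\|\sum_uw(u)\mathbf x_u\Big\|^2\ \Big|\ T,y_o\Big]\le C\sum_{u,u'}w(u)w(u')\,\theta^{\operatorname{dist}(u,u')}.\tag{15}$$
Split $\phi^{(\ell)}(o)=\phi'+\phi''$ according to whether $t_1>\ell$ or $t_1\le\ell$.

To bound $\phi''$, put $n=\lceil\epsilon d\rceil$ and $B=\mathbf E[\theta^{|\omega_\ell|};t_1\le\ell]$. Unless $u$ and $u'$ share an ancestor at depth $n$, their distance is at least $|u|+|u'|-2n$. By (15),
$$\mathbb E[\|\phi''\|^2\mid T]\le Cm_o\Big(\theta^{-2n}B^2+\max_{|x|=n}\mathbf P(x\text{ is visited by time }\ell)\Big).$$
Suppose the path to $x$ has at most $k_*$ low vertices. Visiting $x$ then requires at least $n-k_*$ prescribed steps from normal vertices, in order. This has probability at most $2^\ell(10/d)^{n-k_*}\le e^{-c\epsilon d\log d}$. All other $x$ are covered by (12).

The event $m_o>d^2$ contributes at most $Ce^{-d^2}$ to $\mathbb E\|\phi''\|$. Lemma 5 gives $\mathbb E[B;\mathcal S]\le\theta^\ell e^{-cd}$. Taking square roots and choosing $\epsilon$ small, we obtain $\mathbb E[\|\phi''\|;\mathcal S]=o(\theta^\ell)$.

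For $\phi'$, apply (13) with $s=\theta$ to each of two independent walks, and then use (15). For walks of length $t\le\ell$ from any vertex, restricted to normal vertices, the average of $\mathbf x_{\omega_t}/\sqrt{m_{\omega_t}}$ has $L^2$ norm at most $C\theta^t/\sqrt d$. By (13) with $s=d^{-1/2}$, such a walk from $o$ is at $o$ at time $t$ with probability at most $(C/\sqrt d)^t$. So the walks that are at $o$ at some positive time contribute to $\phi'$ an $L^2$ norm of at most
$$C\sum_{t\ge1}(C/\sqrt d)^t\theta^{\ell-t}=o(\theta^\ell).$$

When $o$ is normal, the other walks contribute $m_o^{-1/2}\sum_{i=1}^{k_o}\mathbf v_i$, with one term for each child subtree. Given $y_o$, the $\mathbf v_i$ are independent, identically distributed and independent of $k_o$. Their $L^2$ norm is at most $C\theta^\ell/\sqrt d$, and their mean is $\rho\,y_o\mu/\sqrt d$ for a deterministic $\rho\le C\theta^\ell$.

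All walks contribute nonnegatively to $\rho$. Walks that descend at every step through vertices with $d/10\le k_v\le2d$ have mean probability at least $(1-C/d)^\ell\ge c$. So $\rho\ge c\theta^\ell$. The variance bound for independent sums now gives
$$\mathbb E\big[\|\phi^{(\ell)}(o)-\rho\,y_o\mu\|\mid\mathcal S\big]=o(\theta^\ell),$$
which proves (i).

**Proof of (ii).** Put $n=\lfloor d/(4\log d)\rfloor$. Whp there is no low vertex at depth at most $n$, and $m_o\le2d$. The definition of $\gamma$ gives
$$\gamma(\ell-n)\le\gamma(\ell)^{1-n/\ell}\le\gamma(\ell)e^{-cd/\log d}.$$
By (13), Lemma 5 and Markov's inequality, whp
$$r^{-\ell}b_\ell\le\sqrt{m_o}\ \mathbf E\theta^{|\omega_\ell|}\le\theta^\ell\gamma(\ell)e^{-cd/\log d}.\tag{16}$$

Let $k$ attain $\gamma(\ell)$. It is bounded as $d\to\infty$, and $\theta^\ell\gamma(\ell)=e^{-dk}\lambda_k^\ell$. Call $v$ *regular* if $|k_v-d|\le d^{2/3}$, and put $n'=\lceil dk/\log d+d^{3/4}\rceil$. Explore $n'$ generations, following only the children of regular vertices.

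A vertex is irregular with probability at most $2e^{-cd^{1/3}}$. By Markov's inequality, whp at most a fraction $d^{-1/3}$ of each explored generation is irregular. We then reach at least $(d-3d^{2/3})^{n'}\ge e^{dk+d^{3/4}}$ vertices at depth $n'$.

Independently for each of them, its subtree is a pendant tree attaining $\lambda_k$ with probability at least $e^{-dk}$. So whp some such $u$ exists. It satisfies
$$M^{n'}(o,u)\ge(d+2d^{2/3})^{-n'}\ge e^{-dk-d^{4/5}},$$
and $a_u(\ell)\ge c(r\lambda_k)^\ell$ by Perron–Frobenius. By (1),
$$r^{-\ell}a_o(\ell)\ge c\,e^{-d^{4/5}}\theta^\ell\gamma(\ell).$$
Together with (16), this gives $b_\ell/a_o(\ell)\to0$ in probability. Lemma 1 proves (ii).

**Proof of (iii).** Let $k$ attain $\tau_*$. With probability at least $ce^{-dk}$, the tree is infinite, $m_o\le2d$, and the first child of $o$ carries a pendant tree attaining $\lambda_k$. On this event, (1) gives $r^{-\ell}a_o(\ell)\ge c\lambda_k^\ell/\sqrt d$. The feature noise alone therefore contributes variance at least
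$$\frac cd\,e^{-dk}\lambda_k^{2\ell}=\theta^{2\ell}\exp\Big(dk\big(2\tau/\tau_*-1+o(1)\big)\Big).$$
Since $\mathcal W_S\asymp\theta^\ell$ by (i), this proves (iii). ∎
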